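# Relaxed inertial subgradient extragradient methods restore continuous images in norm under Gaussian blur, but can fail under arbitrarily close blurs

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 65J15, 65J20, 94A08

**Keywords:** Equilibrium problem; Subgradient extragradient method; Projected Landweber method; Strong convergence; Image restoration problem

**Abstract.** We study the equilibrium formulation of periodic image deblurring with box constraints in $L^2(\mathbb T^d)$. The relaxed inertial subgradient extragradient method, the proximal point method and the projected Landweber method converge weakly for this problem, whereas the quality of a restoration is measured in norm. We first prove that they converge strongly from every starting point if the blur is Gaussian and the solution is continuous almost everywhere. More generally, the modulus of the symbol may be comparable to $\exp(-h^2)$ with $h$ Lipschitz. For Gaussian blur and data that no feasible image fits exactly, no regularity is needed. We then show that this behavior is unstable. Uniformly close to any kernel with nonvanishing Fourier coefficients there is another such kernel for which, with exact data from a suitable continuous image, each method converges weakly but not strongly from an open set of starting points. Near the Gaussian this kernel can be chosen positive and real analytic. There the starting point can also be prescribed for the non-inertial Landweber and proximal point methods.

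## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subseteq\mathcal H$ be nonempty, closed and convex, and let $\mathcal B$ be a bifunction that vanishes on the diagonal. The equilibrium problem asks for $\bar x\in C$ such that
$$
\mathcal B(\bar x,y)\ge0\quad\text{for all }y\in C. \tag{EP}
$$

Methods for (EP) often come in pairs: a basic scheme that converges weakly, and an anchored version that converges strongly. Rehman, Tan and Yao [1] obtain such a pair by combining the subgradient extragradient method [2] with inertia and relaxation. Anchoring is costly. In their Nash–Cournot tests the two methods take about 25 and about 500 iterations. For image restoration they use the weakly convergent method.

With periodic boundary conditions and rescaled intensities, the continuous model behind their restoration problem is
$$
\mathcal H=L^2(\mathbb T^d),\quad C=\{x:0\le x\le1\},\quad \mathcal B(x,y)=\varphi(y)-\varphi(x),\quad \varphi(x)=\tfrac12\|Ax-b\|^2. \tag{1}
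$$
Here $Ax=p*x$ is the blur and $b$ is the observed image. Success is measured by the signal-to-noise ratio
$$
\mathrm{SNR}(x_k)=20\log_{10}\frac{\|\bar x\|}{\|\bar x-x_k\|}.
$$
This ratio tends to infinity exactly when $x_k\to\bar x$ *strongly*. On a fixed pixel grid the two kinds of convergence coincide. For (1), weak convergence does not say that the image is restored.

The same gap is an old difficulty for the projected Landweber method. Eicke [3] proved weak convergence in general, and strong convergence under additional assumptions or for modified iterations. See Piana and Bertero [4] for the imaging context. Strong convergence is known under symmetry [5], and for alternating projections between a lattice cone and certain affine subspaces of finite codimension [6,7]. These results do not cover (1).

In the opposite direction, strong convergence can fail for gradient flows [8], the proximal point method [9], alternating projections [10] and gradient projection [11]. Recent examples treat Cesàro means [12], the Douglas–Rachford method [13] and FISTA [14]. All of them use a convex set or function built for the purpose. In (1) the set is a fixed box and the function is a translation-invariant least-squares term. This raises the following question:

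*Does the weakly convergent method converge in norm for the restoration problem (1), in particular for Gaussian blur?*

We show that the answer depends on the blur. Our contributions are the following.

1. Suppose that $|\hat p|$ is comparable to $\exp(-h^2)$ for a Lipschitz function $h$, and that the solution is continuous almost everywhere or satisfies the weaker condition (G2) below. Then the method of [1], the proximal point method and the projected Landweber method converge strongly (Theorem 3.6). Gaussian blur is included, and it is the borderline case of our argument.

2. Every kernel with nonvanishing Fourier coefficients has arbitrarily small perturbations for which all these methods fail to converge strongly from an open set of starting points (Theorem 3.10). The data are exact, the solution is unique, and the image is continuous. To our knowledge this is the first such example for a convolution with box constraints.

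Several ingredients have precedents. Summing the normal vectors along an orbit comes from [6,7], and estimate (11) is a discrete form of the regularizing effect in [15]. The slow rotation through orthogonal directions is due to Baillon [8] and Hundal [10]. Lemma 2.4 is a version of the phase-only uniqueness theorem in [16]. The new steps are the choice of time windows in Theorem 3.6, and Lemma 3.7, which encodes an arbitrary polytope in the dark part of an image.

Section 2 collects preliminary facts. Section 3 contains the algorithms and both theorems. Section 4 applies them to image restoration, and Section 5 concludes.

## 2. Preliminaries

The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$, carries normalized Lebesgue measure, and its points are $t=(t_1,\dots,t_d)$. We write $\|\cdot\|$ for the $L^2$ norm and $\rightharpoonup$ for weak convergence. The *spectrum* of $x$ is the support of $\hat x$.

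A real kernel $p\in L^1(\mathbb T^d)$ is *nondegenerate* if $\hat p(\xi)\ne0$ for all $\xi\in\mathbb Z^d$. All kernels in Section 3 are nondegenerate. Then $A$ and $A^*$ are injective, and (EP) has a unique solution $\bar x$, the minimizer of $\varphi$ on the weakly compact set $C$.

A function $\nu\in\mathcal H$ belongs to the normal cone $N_C(y)$ exactly when, almost everywhere, $\nu\le0$ on $\{y=0\}$, $\nu\ge0$ on $\{y=1\}$, and $\nu=0$ elsewhere. Hence
$$
\nu\,(v-y)\le0\quad\text{a.e., for all }\nu\in N_C(y),\ v\in C. \tag{2}
$$
We put
$$
\Delta(v):=\varphi(v)-\varphi(\bar x)=\ell(v)+\tfrac12\|A(v-\bar x)\|^2,\qquad \ell(v):=\int\nabla\varphi(\bar x)\,(v-\bar x). \tag{3}
$$
Since $-\nabla\varphi(\bar x)\in N_C(\bar x)$, the integrand of $\ell(v)$ is nonnegative for $v\in C$. We also use the inequality
$$
(S+R)^2+\delta\le\big(S+\sqrt{R^2+\delta}\,\big)^2\qquad(S,R,\delta\ge0). \tag{4}
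$$

**Lemma 2.1.** *Let $a_k,\epsilon_k,\delta\ge0$ satisfy $a_{k+1}^2\le(a_k+\epsilon_k)^2+\delta$ for $s\le k<s'$. Then*
$$
a_{s'}\le a_s+\sum_{s\le k<s'}\epsilon_k+\sqrt{(s'-s)\delta}.
$$

**Proof.** Induction with (4) gives $a_{s'}\le\sum_{s\le k<s'}\epsilon_k+(a_s^2+(s'-s)\delta)^{1/2}$. □

The next property of lacunary sequences is classical.

**Lemma 2.2.** *Let $\Lambda\ge2$, $\omega_1\ge\Lambda$ and $\omega_{m+1}\ge\Lambda\omega_m$ for $m<M$. Given $s,\psi_1,\dots,\psi_M\in\mathbb R$, there is $s'$ with $|s'-s|\le2\pi/\Lambda$ such that each $\omega_ms'$ is within $2\pi/\Lambda$ of $\psi_m$ modulo $2\pi$.*

**Proof.** For $m=1,\dots,M$ in turn, move the point by at most $\pi/\omega_m$ to make the $m$th phase exact. The moves after the $m$th add up to at most $2\pi/(\Lambda\omega_m)$. All moves together add up to at most $2\pi/\Lambda$. □

Let $\mathcal T_B$ be the space of complex trigonometric polynomials with spectrum in $[-B,B]^d$.

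**Definition 2.3.** An *envelope* of degree $B$ is a nowhere vanishing $g\in\mathcal T_B$ with the following property: if $q\in\mathcal T_B$ and $q/g$ is real on a nonempty open set, then $q\in\mathbb Rg$.

Nonzero constants are envelopes of degree $0$. Positive multiples of envelopes are envelopes.

**Lemma 2.4.** *Every continuous real function on $\mathbb T^d$ is a uniform limit of envelopes.*

**Proof.** Such a function is a uniform limit of functions $g=G+\mathrm i\varepsilon$, where $\varepsilon>0$, $B\ge1$, and $G\in\mathcal T_B$ is real with $\hat G(B,\dots,B)\neq0$. These functions do not vanish.

Suppose that $q\in\mathcal T_B\setminus\{0\}$ and that $q/g$ is real on a nonempty open set. There $\operatorname{Im}q=\varepsilon q/g$. By analyticity, $\varepsilon q=(\operatorname{Im}q)\,g$ everywhere.

Regard these functions as Laurent polynomials in $\mathrm e^{\mathrm it_1},\dots,\mathrm e^{\mathrm it_d}$. In each variable, highest degrees add under multiplication, and so do lowest degrees. Those of $g$ are $B$ and $-B$. Since $q\in\mathcal T_B$, the factor $\operatorname{Im}q$ is constant. □

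## 3. Main results

We consider two algorithms for (1). Both start from $x_0,x_1\in\mathcal H$ and use a relaxation parameter $\tau\in(0,1]$ and a summable sequence $\epsilon_k\ge0$. Each iteration $k\ge1$ begins with
$$
w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad 0\le\theta_k\le1,\qquad\theta_k\|x_k-x_{k-1}\|\le\epsilon_k. \tag{5}
$$

**Algorithm 1 (Relaxed inertial subgradient extragradient method).** Fix $\lambda>0$ and $\kappa\in(0,1]$. For each $k$:

1. Compute $w_k$ by (5) and $y_k=\arg\min_{y\in C}\{\lambda\varphi(y)+\frac12\|w_k-y\|^2\}$.
2. Put $d_k=w_k-\lambda\nabla\varphi(y_k)-y_k$ and $\mathcal H_k=\{z:\langle d_k,z-y_k\rangle\le0\}$.
3. Compute $z_k=\arg\min_{z\in\mathcal H_k}\{\kappa\lambda\varphi(z)+\frac12\|w_k-z\|^2\}$.
4. Put $x_{k+1}=(1-\tau)w_k+\tau z_k$.

**Algorithm 2 (Relaxed inertial projected Landweber method).** Fix $0<\lambda<2/\|A\|^2$. For each $k$:

1. Compute $w_k$ by (5), and put $z_k=w_k$.
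2. Compute $y_k=P_C(w_k-\lambda\nabla\varphi(w_k))$.
3. Put $x_{k+1}=(1-\tau)w_k+\tau y_k$.

**Remark 3.1.** For the bifunction in (1) we have $\mathcal B(w,z)-\mathcal B(w,y)-\mathcal B(y,z)=0$. The self-adaptive rule of [1] therefore never changes the step size, and our Algorithm 1 contains [1, Algorithm 1] for this problem. If $\kappa=1$, then $z_k=y_k$ and we obtain the relaxed inertial proximal point method.

The following lemma plays the role of [1, Lemma 3.4]. We use no convergence result from that paper. Write
$$
D_k:=\Delta(y_k)+\|w_k-y_k\|^2+\|z_k-y_k\|^2.
$$

**Lemma 3.2.** *For either algorithm there are constants $\alpha,c,K>0$ and vectors $\nu_k\in N_C(y_k)$ such that*
$$
x_{k+1}=w_k-\alpha\nabla\varphi(z_k)-\nu_k \tag{6}
$$
*and, for all $v\in C$,*
$$
\|x_{k+1}-v\|^2\le\|w_k-v\|^2+K\Delta(v)-cD_k-2\langle\nu_k,y_k-v\rangle. \tag{7}
$$
*The constants depend only on $\lambda,\kappa,\tau$ and, for Algorithm 2, on an upper bound for $\|A\|$ that is less than $\sqrt{2/\lambda}$.*

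**Proof.** We omit the index $k$.

In Algorithm 1 we have $d\in N_C(y)$. The optimality condition for $z$ gives $s\ge0$ with
$$
w-z=\kappa\lambda\nabla\varphi(z)+sd,\qquad s\langle d,z-y\rangle=0.
$$
So (6) holds with $\alpha=\tau\kappa\lambda$ and $\nu=\tau sd$. Convexity and $z\in\mathcal H_k$ give
$$
\begin{aligned}
\langle w-z,z-v\rangle&\ge\kappa\lambda(\varphi(z)-\varphi(v))+s\langle d,y-v\rangle,\\
\lambda(\varphi(z)-\varphi(y))&\ge\langle w-y-d,z-y\rangle\ge\langle w-y,z-y\rangle.
\end{aligned}
$$
Combining these and expanding the inner products, we get
$$
\begin{aligned}
\|z-v\|^2\le{}&\|w-v\|^2-(1-\kappa)\|w-z\|^2-\kappa\|w-y\|^2-\kappa\|z-y\|^2\\
&-2\kappa\lambda(\Delta(y)-\Delta(v))-2s\langle d,y-v\rangle.
\end{aligned}
$$
Now (7) follows from the convexity of $\|\cdot\|^2$.

In Algorithm 2, put $d=w-\lambda\nabla\varphi(w)-y\in N_C(y)$. Then (6) holds with $\alpha=\tau\lambda$ and $\nu=\tau d$. With $r=A(w-\bar x)$ we have
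$$
\begin{aligned}
\|y-v\|^2={}&\|w-v\|^2-\big[\|w-y\|^2+2\lambda\langle r,A(y-w)\rangle+2\lambda\|r\|^2\big]\\
&+2\lambda\langle r,A(v-\bar x)\rangle-2\lambda(\ell(y)-\ell(v))-2\langle d,y-v\rangle.
\end{aligned}
$$
Since $\lambda\|A\|^2<2$, the bracket is at least $c'(\|w-y\|^2+\|r\|^2)$ for some $c'>0$. Moreover,
$$
2\lambda\langle r,A(v-\bar x)\rangle\le\frac{c'}2\|r\|^2+\frac{2\lambda^2}{c'}\|A(v-\bar x)\|^2,\qquad \|A(y-\bar x)\|\le\|r\|+\|A\|\,\|w-y\|.
$$
Together with (3) and the convexity of $\|\cdot\|^2$, these give (7). □

The last inner product in (7) is nonnegative by (2).

**Lemma 3.3.** *For either algorithm, $\lim\|x_k-\bar x\|$ exists, $\|x_k-y_k\|\to0$, $x_k\rightharpoonup\bar x$, and*
$$
\sum_kD_k<\infty,\qquad\sum_k\langle\nu_k,y_k-\bar x\rangle<\infty. \tag{8}
$$

**Proof.** Taking $v=\bar x$ in (7) gives
$$
cD_k+2\langle\nu_k,y_k-\bar x\rangle\le(\|x_k-\bar x\|+\epsilon_k)^2-\|x_{k+1}-\bar x\|^2.
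$$
Thus $\|x_k-\bar x\|+\sum_{i\ge k}\epsilon_i$ is nonincreasing, so the limit exists. Summation gives (8). Next, $\|x_k-y_k\|\le\epsilon_k+\sqrt{D_k}\to0$. Finally, $A(y_k-\bar x)\to0$ and $A$ is injective, so $\bar x$ is the only weak cluster point. □

We now turn to strong convergence.

**Assumption 3.4.**

- **(G1)** There are a Lipschitz function $h:\mathbb Z^d\to[0,\infty)$ and constants $c_1,c_2>0$ such that $c_1\exp(-h^2)\le|\hat p|\le c_2\exp(-h^2)$.
- **(G2)** Almost every point of $\{0<\bar x<1\}$ has a neighborhood on which $\delta\le\bar x\le1-\delta$ a.e., for some $\delta>0$ depending on the point.

Condition (G2) holds if $\bar x$ is continuous almost everywhere. It also holds for every measurable $\bar x$ with values in $\{0,1\}$.

**Lemma 3.5.** *Assume (G1), and let $T$ be a trigonometric polynomial. There is $L>0$ such that*
$$
\|A(Te)\|\le L\exp(LR-R^2)
$$
*whenever $R\ge0$, $\|e\|\le1$ and $\|Ae\|\le\exp(-R^2)$.*

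**Proof.** It suffices to treat $T(t)=\mathrm e^{\mathrm i\eta\cdot t}$. Then $\|A(Te)\|^2=\sum_\xi|\hat p(\xi+\eta)|^2|\hat e(\xi)|^2$. Put $a=\operatorname{Lip}(h)|\eta|$.

If $h(\xi)>R+a$, then $|\hat p(\xi+\eta)|\le c_2\exp(-R^2)$. Otherwise, the inequality $h(\xi+\eta)^2\ge h(\xi)^2-2ah(\xi)$ gives
$$
|\hat p(\xi+\eta)|\le(c_2/c_1)\exp(2a(R+a))\,|\hat p(\xi)|.
$$
Splitting the sum into these two parts proves the lemma. □

**Theorem 3.6.** *Under Assumption 3.4, every sequence generated by Algorithm 1 or Algorithm 2 converges strongly to $\bar x$.*

**Proof.** Put $e_k=y_k-\bar x$. Then $|e_k|\le1$ a.e., $e_k\rightharpoonup0$, and $\lim\|e_k\|=\lim\|x_k-\bar x\|$. Fix $\eta>0$.

Let $O$ be the open set of points that have a neighborhood as in (G2). Choose a compact set $Y$ and an open set $V$ with $Y\subseteq V\subseteq\overline V\subseteq O$ and $|O\setminus Y|\le\eta$. By compactness there is $\delta\in(0,1)$ with $\delta\le\bar x\le1-\delta$ a.e. on $V$. Choose a continuous function $\chi$ and a real trigonometric polynomial $T$ such that
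$$
1_Y\le\chi\le1_V,\qquad\chi-2\eta\le T\le\chi. \tag{9}
$$
Take $L$ from Lemma 3.5, and fix an integer $W>L/2$.

For $j\ge0$, let $I_j$ be the set of integers in $[\exp(2j),\exp(2j+2))$. It has at least $\exp(2j)$ elements. Put $q_j=\sum_{k\in I_j}D_k$, and let $k_j$ minimize $D_k$ on $I_j$. Then
$$
\sum_jq_j<\infty,\qquad D_{k_j}\le\exp(-2j)\,q_j. \tag{10}
$$
For $m\ge1$ write $s=k_{m^2}$ and $s'=k_{(m+W)^2}$. We proceed in three claims.

**Claim 1:** *Along a subsequence of the integers $m$, we have $\|e_{s'}-e_s\|\to0$.*

Apply (7) with $v=y_{k_j}$ for $k_j\le k<k_{j+1}$. There are at most $\exp(2j+4)$ such steps, and $\Delta(v)\le\exp(-2j)q_j$. Lemma 2.1 and the bound $\|x_k-y_k\|\le\epsilon_k+\sqrt{D_k}$ give
$$
\|e_{k_{j+1}}-e_{k_j}\|\le\epsilon_{k_j}+\epsilon_{k_{j+1}}+\sum_{k_j\le k<k_{j+1}}\epsilon_k+M\big(\sqrt{q_j}+\sqrt{q_{j+1}}\big), \tag{11}
$$
where $M=1+\exp(2)\sqrt K$.

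Put $Q_m=\sum_{j=m^2}^{(m+W)^2}q_j$. Summing (11) and using the Cauchy–Schwarz inequality, we obtain
$$
\|e_{s'}-e_s\|\le3\sum_{k\ge s}\epsilon_k+2M\sqrt{(2mW+W^2+1)\,Q_m}.
$$
Each $q_j$ occurs in at most $W+1$ of the sums $Q_m$. Hence $\sum_mQ_m<\infty$. Since $\sum_m1/m=\infty$, it follows that $\liminf_m mQ_m=0$. This proves the claim. From now on, all limits are taken along this subsequence.

**Claim 2:** $\limsup\int Te_{s'}^2\le0$.

Summing (6) gives
$$
x_s-\bar x=\Big[x_1-\bar x+\sum_{k<s}(w_k-x_k)\Big]-A^*P_s-\alpha(s-1)\nabla\varphi(\bar x)-\sum_{k<s}\nu_k, \tag{12}
$$
where $P_s=\alpha\sum_{k<s}A(z_k-\bar x)$. Take the inner product of (12) with $Te_{s'}$. By Claim 1, the left side becomes $\int Te_{s'}^2+o(1)$. We treat the four terms on the right in turn.

The bracket converges strongly, and $Te_{s'}\rightharpoonup0$. Its contribution therefore tends to zero.

Next, $\|A(z_k-\bar x)\|\le(\sqrt2+\|A\|)\sqrt{D_k}$. By (8), $\|P_s\|=O(\sqrt s)=O(\exp(m^2))$. By (10), $\|Ae_{s'}\|\le\exp(-(m+W)^2)$ for large $m$. Lemma 3.5 with $R=m+W$ yields
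$$
|\langle P_s,A(Te_{s'})\rangle|=O\big(\exp(m^2+L(m+W)-(m+W)^2)\big)=O\big(\exp((L-2W)m)\big)\to0.
$$

Since $\nabla\varphi(\bar x)e_{s'}\ge0$ a.e., the third term contributes, in absolute value, at most
$$
\alpha s\|T\|_\infty\ell(y_{s'})\le\alpha\|T\|_\infty\,s'D_{s'}.
$$
This tends to zero by (10).

It remains to bound the last term from above. By (2), we have $\nu_ke_k\ge0$ and $\nu_ke_{s'}\le\nu_ke_k$ a.e. Outside $V$ we have $T\le0$, so $-T\nu_ke_{s'}\le|T|\nu_ke_k$ there. On $V$, the condition $\nu_k\ne0$ forces $y_k\in\{0,1\}$, so $|\nu_k|\le\nu_ke_k/\delta$ there. Hence
$$
-\langle\nu_k,Te_{s'}\rangle\le\delta^{-1}\|T\|_\infty\langle\nu_k,e_k\rangle.
$$
The right side does not depend on $m$ and is summable in $k$ by (8). For each fixed $k$, the left side tends to zero. Splitting off finitely many terms gives
$$
\limsup\Big(-\sum_{k<s}\langle\nu_k,Te_{s'}\rangle\Big)\le0,
$$
which proves the claim.

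**Claim 3:** $\lim\|e_k\|^2\le3\eta$.

By (9) and Claim 2, $\limsup\int_Ye_{s'}^2\le2\eta$. The set $O\setminus Y$ contributes at most $\eta$. Outside $O$, condition (G2) gives $\bar x\in\{0,1\}$ a.e., and therefore
$$
\int_{O^c}e_{s'}^2\le\int_{O^c}(1-2\bar x)\,e_{s'}\to0.
$$
This proves the claim, because the full sequence $\|e_k\|$ converges. Since $\eta$ was arbitrary, $x_k\to\bar x$. □

We next show that a condition on the blur is indispensable, even for continuous images. The main tool says that, once the spectrum is restricted, a single pointwise lower bound on a small ball can confine a function to a neighborhood of a prescribed convex set. Write $\mathbf e_1=(1,0,\dots,0)$.

**Lemma 3.7.** *Let $X\subseteq\mathbb T^d$ be an open ball, and let $g_1,\dots,g_M$ be envelopes of degrees $B_1,\dots,B_M$. Let $\Pi\subseteq\mathbb R^M$ be nonempty, compact and convex, and let $\eta>0$. There are $\gamma>0$ and $\Lambda\ge2$ with the following property.*

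*Given integers $\omega_1\ge\Lambda$ and $\omega_{m+1}\ge\Lambda\omega_m$, put*
$$
F_m(t)=\operatorname{Re}\big(\mathrm e^{\mathrm i\omega_mt_1}g_m(t)\big),\qquad
\mathcal P=\Big\{\sum_ma_mF_m:a\in\Pi\Big\},\qquad \Phi(t)=\min_{u\in\mathcal P}u(t).
$$
*Let $S$ be the union of the frequency blocks $\pm(\omega_m\mathbf e_1+[-B_m,B_m]^d)\cap\mathbb Z^d$. Then there is $R>0$ such that the following holds. If $e\in\mathcal H$ satisfies*
$$
\|e\|\le1,\qquad\hat e(\xi)=0\ \text{ for }\xi\notin S\text{ with }|\xi|<R,\qquad e\ge\Phi-\gamma\ \text{ a.e. on }X,
$$
*then the part $e'$ of $e$ with frequencies in $S$ satisfies $\operatorname{dist}(e',\mathcal P)\le\eta$.*

**Proof.** For large $\Lambda$ the $2M$ cubes that make up $S$ are disjoint. Then
$$
e'=\sum_m\operatorname{Re}(\mathrm e^{\mathrm i\omega_mt_1}q_m),\qquad q_m\in\mathcal T_{B_m},\qqu\sum_m\|q_m\|^2\le2.
$$
Let $X'$ be the ball concentric with $X$ and of half its radius. We first show that, for suitable $\gamma$ and $\Lambda$, every $e'$ of this form satisfies
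$$
e'\ge\Phi-2\gamma\ \text{ on }X'\quad\Longrightarrow\quad\operatorname{dist}(e',\mathcal P)\le\eta. \tag{13}
$$

Suppose not. Then there is a sequence of counterexamples with $\gamma\to0$ and $\Lambda\to\infty$. Along a subsequence their polynomials $q_m$ converge uniformly, say to $q_m^*$. By Lemma 2.2, for every $t\in X'$ and $\psi\in\mathbb R^M$,
$$
\sum_m\operatorname{Re}(\mathrm e^{\mathrm i\psi_m}q_m^*(t))\ge\min_{a\in\Pi}\sum_ma_m\operatorname{Re}(\mathrm e^{\mathrm i\psi_m}g_m(t)).
$$
Write $q_m^*/g_m=\alpha_m+\mathrm i\beta_m$. After a shift of the phases, the inequality reads
$$
\sum_m|g_m|(\alpha_m\cos\psi_m-\beta_m\sin\psi_m)\ge\min_{a\in\Pi}\sum_ma_m|g_m|\cos\psi_m\quad\text{on }X'.
$$
Taking $\psi_m=\pm\pi/2$ with arbitrary signs shows that every $\beta_m$ vanishes on $X'$. By Definition 2.3, $q_m^*=\alpha_mg_m$ with real constants $\alpha_m$.

At a fixed point of $X'$, the vectors $(|g_m|\cos\psi_m)_m$ fill a neighborhood of the origin in $\mathbb R^M$. The separation theorem therefore gives $(\alpha_m)_m\in\Pi$. But then
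$$
\operatorname{dist}(e',\mathcal P)\le\sum_m\|q_m-\alpha_mg_m\|\to0,
$$
a contradiction. This proves (13).

Now fix the frequencies. The functions $e'$ form an equicontinuous family, and $\Phi$ is continuous. Choose $r$, smaller than the radius of $X'$, so that all these functions oscillate by at most $\gamma/3$ on balls of radius $r$. Let $\chi$ be the normalized indicator of the ball of radius $r$ about the origin. For large $R$,
$$
\|\chi*(e-e')\|_\infty\le\Big(\sum_{|\xi|\ge R}|\hat\chi(\xi)|^2\Big)^{1/2}\le\gamma/3.
$$
On $X'$ we then have
$$
e'\ge\chi*e-2\gamma/3\ge\chi*\Phi-5\gamma/3\ge\Phi-2\gamma.
$$
So (13) applies. □

We use this lemma to construct a sequence of images $U_j$ that stay away from $\bar x$ and that the iterates are forced to follow.

**Proposition 3.8.** *Let $p$ be nondegenerate. Let $x^\circ\in C\setminus\{0\}$ be continuous, with $\max x^\circ<1$ and $x^\circ=0$ on an open ball $X_1$. Fix $a\in(0,1/4)$ with $(1+4a)\max x^\circ<1$, and put $\rho=a\|x^\circ\|/\sqrt2$.*

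*For every $\zeta>0$ there are a kernel $\tilde p$, a continuous image $\bar x\in C$, points $U_j\in C$, and numbers $\delta_j,\sigma_j>0$ $(j\ge1)$ with $\sum_j\delta_j\le\zeta$ and $\sigma_j\to0$, which have the following properties. Here $\Delta(v)=\frac12\|\tilde p*(v-\bar x)\|^2$.*

1. *$\hat{\tilde p}/\hat p$ takes values in $(0,1]$ and equals $1$ at the origin, and $\|\tilde p-p\|_\infty\le\zeta$.*
2. *$\|U_1-x^\circ\|_\infty\le\zeta$ and $\|\bar x-x^\circ\|_\infty\le2a+\zeta$.*
3. *$\|U_j-\bar x\|\ge\rho$ and $\Delta(U_j)\le\zeta\sigma_j/j$.*
4. *If $y\in C$, $w\in\mathcal H$ and $\Delta(y)+\|w-y\|^2\le\sigma_j$, then*
$$
\|w-U_{j+1}\|^2\le\|w-U_j\|^2+\delta_j.
$$

**Proof.** Fix an integer $N\ge2\pi^2/\zeta$, and put $N_n=2^nN$ and $\vartheta_n=\pi/(2N_n)$ for $n\ge1$. We shall choose envelopes $g_n$, amplitudes $\beta_n>0$ and integer frequencies
$$
\omega_n<\omega_{n,0}<\dots<\omega_{n,N_n-1}<\omega_{n+1}.
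$$
In terms of these, define
$$
f_n=\operatorname{Re}(\mathrm e^{\mathrm i\omega_nt_1}g_n),\qquad
v_{n,l}=\cos(l\vartheta_n)f_n+\sin(l\vartheta_n)f_{n+1}\quad(0\le l\le N_n),
$$
$$
u_{n,l}=v_{n,l}+\beta_n\cos(\omega_{n,l}t_1)\quad(0\le l<N_n),
$$
$$
\mathcal P_n=\operatorname{conv}\{0,u_{n,0},\dots,u_{n,N_n-1},f_{n+1}\},\qquad\Phi_n=\min_{u\in\mathcal P_n}u.
$$
The vectors $v_{n,l}$ rotate from $f_n$ to $f_{n+1}$. The small cosine, which we call a *marker*, gives each $u_{n,l}$ a frequency of its own.

To start the recursion, put $\gamma_0=1$ and take $\beta_0>0$ with
$$
6\beta_0\le\zeta,\qquad(1+4a)\max x^\circ+8\beta_0\le1.
$$
Each envelope will be chosen, by Lemma 2.4 and normalization, so that
$$
\|g_n\|=a\|x^\circ\|,\qquad\|g_n-ax^\circ\|_\infty\le\beta_{n-1}/2. \tag{14}
$$
Choose $g_1$ in this way. Given $X_n$, $g_n$, $\beta_{n-1}$ and $\gamma_{n-1}$, stage $n$ consists of four steps.

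(a) Put $\beta_n=\min\{\beta_{n-1}/2,\gamma_{n-1}/2,\vartheta_n^2\}$, and choose $g_{n+1}$ satisfying (14).

(b) Apply Lemma 3.7 to the ball $X_n$, the $N_n+2$ envelopes $g_n,\beta_n,\dots,\beta_n,g_{n+1}$, the coefficient polytope that defines $\mathcal P_n$, and the tolerance $\eta_n=\vartheta_n^2\beta_n/(6N_n)$. This gives $\gamma_n$ and $\Lambda_n$.

(c) Choose $\omega_n\ge\Lambda_n$. If $n>1$, require also $\omega_n\ge\Lambda_{n-1}\omega_{n-1,N_{n-1}-1}$. In that case all frequencies of $\mathcal P_{n-1}$ are now fixed, and Lemma 3.7 supplies its radius $R_{n-1}$. Then choose $\omega_{n,0},\dots,\omega_{n,N_n-1}$, each at least $\Lambda_n$ times its predecessor.

(d) Choose an open ball $X_{n+1}\subseteq X_n$ on which
$$
f_n>0,\qquad\cos(\omega_{n,l}t_1)>1/2\quad(0\le l<N_n). \tag{15}
$$
Since $g_n$ does not vanish, Lemma 2.2 provides such a ball if $\Lambda_n$ was taken large enough in (b).

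Whenever a frequency is chosen, we take it so large that its block lies beyond all earlier blocks and all radii already fixed, and does not meet the hyperplane $\xi_1=0$. The size of each block is known before its frequency is chosen. By the Riemann–Lebesgue lemma, we may therefore also arrange that
$$
\sum_{\xi\text{ in some block}}|\hat p(\xi)|\le\zeta. \tag{16}
$$
The functions $f_n$ and the markers are then mutually orthogonal, and $\|f_n\|=\rho$.

List the pairs $(n,l)$ with $l<N_n$ lexicographically as $j=1,2,\dots$, and define
$$
\bar x=\max\Big\{2ax^\circ,\ x^\circ-u_1,\ \sup_j(-u_j)\Big\},\qquad U_j=\bar x+u_j.
$$

**Claim 1:** *The image $\bar x$ is continuous, $\bar x$ and all $U_j$ lie in $C$, and property 2 holds.*

For $j=(n,l)$, condition (14) gives
$$
|u_j|\le2ax^\circ+2\beta_{n-1}. \tag{17}
$$
Since $\beta_n\to0$, the function $\bar x$ is a uniform limit of finite maxima of continuous functions. Because $a<1/4$, (17) also gives
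$$
x^\circ-u_1\le\bar x\le x^\circ-u_1+4\beta_0.
$$
This implies property 2, as well as $\bar x+|u_j|\le(1+4a)x^\circ+8\beta_0\le1$. By definition, $\bar x\ge0$ and $U_j\ge0$.

**Claim 2:** *On $X_n$ we have $-\bar x\ge\Phi_n-\gamma_n$.*

On $X_n$ we have $x^\circ=0$, so $-\bar x=\min\{0,\inf_ju_j\}$. Also $\Phi_n\le\min\{0,f_{n+1}\}$. There are four cases for $u_{m,l}$.

- If $m<n$, then (15) and $|f_{m+1}|\le\beta_m/2$ give $u_{m,l}\ge0$.
- If $m=n$, then $u_{m,l}\ge\Phi_n$.
- If $m=n+1$, then $u_{m,l}\ge\min\{0,f_{n+1}\}-2\beta_{n+1}$.
- If $m\ge n+2$, then $u_{m,l}\ge-2\beta_{n+1}$ by (17).

Since $2\beta_{n+1}\le\gamma_n$, the claim follows.

For $j=(n,l)$, let $\Gamma_j$ consist of $\pm\omega_{n,l}\mathbf e_1$, together with the block of $f_n$ if $l=N_n-1$. Put
$$
\Gamma_{\ge j}=\bigcup_{i\ge j}\Gamma_i,\qquad E_j=\{e\in C-\bar x:\ e\text{ has spectrum in }\Gamma_{\ge j}\}.
$$
Then $u_j\in E_j$. Define the continuous affine function
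$$
\Psi_j(e)=\|e-u_{j+1}\|^2-\|e-u_j\|^2.
$$

**Claim 3:** *If $j=(n,l)$ and $e\in E_j$, then $\Psi_j(e)\le6\vartheta_n^2$.*

We have $\|e\|\le1$ and $e\ge-\bar x$. Every frequency of $e$ lies either in a block of $\mathcal P_n$ or beyond $R_n$. Let $e'$ be the part of $e$ in the blocks of $\mathcal P_n$. By Claim 2 and Lemma 3.7, there are $s_i\ge0$ with $\sum_is_i\le1$ such that
$$
\Big\|e'-\sum_{i<N_n}s_iu_{n,i}-s_{N_n}f_{n+1}\Big\|\le\eta_n.
$$
For $i<l$, the marker frequencies of $u_{n,i}$ are absent from $e$. Hence $s_i\le\sqrt2\,\eta_n/\beta_n$ for these $i$.

Put $d=v_{n,l}-v_{n,l+1}$, so that $\|d\|\le1$. We have
$$
\langle v_{n,i},d\rangle=\rho^2\big[\cos((i-l)\vartheta_n)-\cos((i-l-1)\vartheta_n)\big].
$$
This is at most $0$ for $i>l$, at most $\vartheta_n^2/2$ for $i=l$, and at most $1$ for $i<l$. The markers are orthogonal to $d$. Therefore
$$
\langle e,d\rangle=\langle e',d\rangle\le\eta_n+\vartheta_n^2/2+\sqrt2\,N_n\eta_n/\beta_n\le\vartheta_n^2.
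$$
Finally, $\|u_{j+1}\|\le\|u_j\|$, and the markers of $u_j$ and $u_{j+1}$ have norm at most $\beta_n\le\vartheta_n^2$. Thus $\Psi_j(e)\le2\langle e,u_j-u_{j+1}\rangle\le6\vartheta_n^2$.

**Claim 4:** *There is a kernel $\tilde p$ for which properties 1, 3 and 4 hold.*

We choose $1\ge\mu_1\ge\mu_2\ge\dots>0$ recursively. We set $\hat{\tilde p}=\mu_j\hat p$ on $\Gamma_j$, and $\hat{\tilde p}=\hat p$ outside $\Gamma_{\ge1}$. The sets $\Gamma_j$ are symmetric, so by (16) this defines a real kernel with property 1.

Let $j=(n,l)$, and suppose that $\mu_1,\dots,\mu_{j-1}$ have been chosen. The functional
$$
J_j(e)=\frac12\sum_{\xi\notin\Gamma_{\ge j}}|\hat{\tilde p}(\xi)\hat e(\xi)|^2
$$
is then defined and weakly lower semicontinuous. On $C-\bar x$ it vanishes exactly on $E_j$. By Claim 3, the weakly compact set $\{e\in C-\bar x:\Psi_j(e)\ge7\vartheta_n^2\}$ does not meet $E_j$. So there is $\sigma_j\in(0,\vartheta_n^4/16]$ such that
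$$
e\in C-\bar x,\quad J_j(e)\le\sigma_j\quad\Longrightarrow\quad\Psi_j(e)\le7\vartheta_n^2. \tag{18}
$$
Choose $\mu_j$ so small that $\frac12\mu_j^2\|p\|_{L^1}^2\le\zeta\sigma_j/j$.

The spectrum of $u_j$ lies in $\Gamma_{\ge j}$, and $\rho\le\|u_j\|\le1$. This gives property 3.

Put $\delta_j=8\vartheta_n^2$. Then $\sum_j\delta_j=2\pi^2/N\le\zeta$. If $y$ and $w$ are as in property 4, then $J_j(y-\bar x)\le\Delta(y)\le\sigma_j$. By (18),
$$
\Psi_j(w-\bar x)\le7\vartheta_n^2+2\|w-y\|\,\|u_j-u_{j+1}\|\le7\vartheta_n^2+4\sqrt{\sigma_j}\le\delta_j.
$$
This is property 4. □

**Lemma 3.9.** *In the setting of Proposition 3.8, run either algorithm with kernel $\tilde p$ and data $b=\tilde p*\bar x$. Suppose that $j_0,k_0\ge1$ satisfy $K\zeta\le cj_0$ and*
$$
\sum_{k\ge k_0}\epsilon_k+\Big(\|x_{k_0}-U_{j_0}\|^2+\sum_{j\ge j_0}\delta_j\Big)^{1/2}\le\frac\rho2. \tag{19}
$$
*Then $\|x_k-\bar x\|\ge\rho/2$ for all $k\ge k_0$.*

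**Proof.** For $k\ge k_0$ and $j\ge j_0$, put
$$
r(k,j)=\sum_{k_0\le i<k}\epsilon_i+\Big(\|x_{k_0}-U_{j_0}\|^2+\sum_{j_0\le i<j}\delta_i\Big)^{1/2}\le\frac\rho2.
$$
By property 3, it suffices to show that for each $k\ge k_0$ there is $j\ge j_0$ with $\|x_k-U_j\|\le r(k,j)$. This holds for $k=k_0$.

Suppose it holds for $k$. Then
$$
\|w_k-U_j\|\le r(k+1,j). \tag{20}
$$
In particular $w_k\ne\bar x$. Since the blur is injective, $D_k>0$.

If $D_k\le\sigma_j$, then property 4 and (4) show that (20) also holds with $j+1$ in place of $j$. As $\sigma_j\to0$, finitely many repetitions lead to an index $j$ that satisfies both (20) and $D_k>\sigma_j$. For this index,
$$
K\Delta(U_j)\le K\zeta\sigma_j/j\le cD_k.
$$
So (7) with $v=U_j$ gives $\|x_{k+1}-U_j\|\le\|w_k-U_j\|\le r(k+1,j)$. □

**Theorem 3.10.** *Let $p$ be a nondegenerate kernel. Let $x^\circ\in C\setminus\{0\}$ be continuous, with $\max x^\circ<1$ and $x^\circ=0$ on an open ball. For every $\eta>0$ there are a nondegenerate kernel $\tilde p$, a continuous image $\bar x\in C$ and $\rho>0$ such that*
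$$
\|\tilde p-p\|_\infty\le\eta,\qquad\int\tilde p=\int p,\qquad|\hat{\tilde p}|\le|\hat p|,\qquad\|\bar x-x^\circ\|_\infty\le\eta,
$$
*and such that the following holds for the kernel $\tilde p$ and the exact data $b=\tilde p*\bar x$.*

*(i) For either algorithm and every admissible choice of $\lambda,\kappa,\tau,\{\epsilon_k\}$, there is an open set of starting pairs $(x_0,x_1)$, meeting $C\times C$, from which*
$$
x_k\rightharpoonup\bar x\qquad\text{and}\qquad\lim_k\|x_k-\bar x\|\ge\rho/2. \tag{21}
$$

*(ii) Suppose in addition that $p$ satisfies (G1). Prescribe any $x_1\in\mathcal H$ and one of the following methods, with $\theta_k=0$ and parameters admissible for $p$: Algorithm 2, or Algorithm 1 with $\kappa=1$. Then $\tilde p$ and $\bar x$ can be chosen so that (21) also holds for this run.*

**Proof.** Apply Proposition 3.8 with $a\le\eta/4$ and $\zeta\le\eta/2$. By Lemma 3.3, $x_k\rightharpoonup\bar x$ and the limit in (21) exists. It remains to check the hypotheses of Lemma 3.9.

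(i) Choose $k_0$ with $\sum_{k\ge k_0}\epsilon_k\le\rho/4$. For an index $j_0$, put $a_k=\|x_k-U_{j_0}\|$. By (5) and (7),
$$
a_{k+1}\le2a_k+a_{k-1}+\sqrt{K\Delta(U_{j_0})}.
$$
Hence
$$
a_{k_0}\le3^{k_0}\Big(\max\{a_0,a_1\}+\sqrt{K\Delta(U_{j_0})}\Big).
$$
Both $\Delta(U_{j_0})$ and $\sum_{j\ge j_0}\delta_j$ tend to zero as $j_0\to\infty$. So Lemma 3.9 applies if $j_0$ is large and $x_0,x_1$ lie in a sufficiently small ball about $U_{j_0}\in C$.

(ii) Take $\epsilon_k=0$. Fix $a$, and with it $\rho$, which does not depend on $\zeta$. Let $\{x_k^\circ\}$ be the run from $x_1$ with kernel $p$ and data $Ax^\circ$. By Theorem 3.6, there is $k_0$ with $\|x_{k_0}^\circ-x^\circ\|\le\rho/8$.

Let $\tilde A$ be convolution with $\tilde p$. As $\zeta\to0$, properties 1–3 and $\sigma_1\le1$ give $\|\tilde A-A\|\to0$ and
$$
\tilde A\bar x-Ax^\circ=\tilde A(\bar x-U_1)+\tilde A(U_1-x^\circ)+(\tilde A-A)x^\circ\to0.
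$$
A projected gradient step and a proximal step both depend continuously on the operator, the data and the current point. Therefore $\|x_{k_0}-U_1\|\le\rho/4$ for small $\zeta$. Since $\|\tilde A\|\le\|A\|$, the constants $c$ and $K$ can be taken independent of $\zeta$. Thus Lemma 3.9 applies with $j_0=1$ once $\zeta$ is small enough. □

## 4. Applications to image restoration

A computation on a fixed grid cannot separate weak from strong convergence. We therefore illustrate the theorems by their consequences for the continuous model.

**Example 4.1 (Gaussian blur and related blurs).** Let $\hat p(\xi)=\exp(-\varsigma|\xi|^r)$ with $\varsigma>0$ and $0<r\le2$. The case $r=2$ is Gaussian blur, and $r=5/3$ is the usual model of atmospheric turbulence. Condition (G1) holds with $h(\xi)=\sqrt\varsigma\,|\xi|^{r/2}$. Hence $\mathrm{SNR}(x_k)\to\infty$ for exact data from every nonzero image in $C$ that is continuous almost everywhere. The image may have edges and saturated regions.

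Now let $1\le r\le2$ and $b\notin A(C)$. Then $\nabla\varphi(\bar x)=A^*(A\bar x-b)$ is real analytic and not identically zero, so it is nonzero almost everywhere. Since $-\nabla\varphi(\bar x)\in N_C(\bar x)$, the minimizer takes only the values $0$ and $1$. Condition (G2) is then automatic, and both algorithms converge strongly to the minimizer.

**Example 4.2 (Blurs for which restoration fails).** The periodized Gaussian $p$ has a positive minimum. For $\eta<\min p$, the kernel $\tilde p$ of Theorem 3.10 is positive, has integral one, and is real analytic because $|\hat{\tilde p}|\le\hat p$. Nevertheless, along the runs in that theorem,
$$
\lim_k\mathrm{SNR}(x_k)\le20\log_{10}(2\|\bar x\|/\rho)<\infty.
$$
If the same image is blurred by the Gaussian itself, it is recovered in norm from every starting point.

More generally, let $p_0\ge0$ be any integrable point spread function with integral one, such as an average blur. For all but countably many $s\in(0,1)$, the kernel $(1-s)p_0+sp$ is nondegenerate. It is also bounded below by a positive constant. Thus the point spread functions for which restoration can fail are dense, in the $L^1$ norm, among all integrable point spread functions.

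**Example 4.3 (Noisy data and early stopping).** Consider the classical projected Landweber method, with $\theta_k=0$, $\tau=1$ and $x_1=0$. Its iteration map is nonexpansive, so a data error of norm at most $\delta$ changes $x_k$ by at most $k\lambda\|A\|\delta$.

Suppose that the blur and the true image satisfy Assumption 3.4. By Theorem 3.6, every stopping index with $k(\delta)\to\infty$ and $\delta k(\delta)\to0$ recovers the image in norm as $\delta\to0$.

For the blur and image of Theorem 3.10(ii), no stopping rule guarantees this. With exact data the errors $\|x_k-\bar x\|$ are nonincreasing, so all of them are at least $\rho/2$.

## 5. Conclusions

For periodic box-constrained restoration under Gaussian blur, the weakly convergent method of [1] converges in norm whenever the solution is continuous almost everywhere. So do the proximal point and projected Landweber methods, and no anchoring term is needed. This does not follow from the box constraint and the convolution structure alone. An arbitrarily small analytic change of the Gaussian can destroy strong convergence for a continuous image.

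Two questions are not settled here. We do not know whether (G2) can be omitted for Gaussian blur with exact data. We also do not know what happens for the symbols $\exp(-|\xi|^r)$ with $r>2$. For these, the harmonic series in the proof of Theorem 3.6 is replaced by the convergent series $\sum_m m^{1-r}$.
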